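# Global convergence of parameterized EM in Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies EM(η), the parameterized EM rule of Bauer, Koller and Singer for estimating Bayesian network parameters from incomplete data. Their theorem gives convergence for 0 < η < 2 when the starting point is near a local maximum. We determine exactly what is needed to make the guarantee global. EM(η) multiplies each parameter by a factor, and we bound these factors below by a constant c. We prove that the resulting rule converges for every network, data set and positive starting point if and only if c ≥ c(η), an explicit threshold with c(1.8) ≈ 0.511. The limit may be singular, non-isolated or on the boundary, and the rule needs no additional inference. Below the threshold, and in particular for the original rule with any 1 < η < 2, there are problems on which a randomly initialized run oscillates forever with probability arbitrarily close to one.

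## 1 Introduction

Most of the cost of fitting a Bayesian network to incomplete data lies in inference. Every iteration of the EM algorithm [5] processes every data case, and many iterations may be needed. An inexpensive way to save some of them is to move η times as far as EM suggests, for some η > 1. This idea was analyzed for mixture models in [10, 6], and for Bayesian networks by Bauer, Koller and Singer [2], who call the rule EM(η).

The main theorem of [2] states that, for 0 < η < 2, EM(η) converges in a neighborhood of a local maximum of the likelihood. The argument linearizes the update at an interior maximum. Their experiments found that EM(1.8) is often about twice as fast as EM, and that it almost always converged from random starting points. They left open whether such convergence can be relied on.

Later work obtained global statements by enforcing ascent. Salakhutdinov and Roweis [11] monitor the likelihood and fall back to EM when it decreases. Closest to our work, Yu [16] showed that a small change to the M-step keeps over-relaxed EM monotone in several models, including finite mixtures. Thibault et al. [13] limit the over-relaxation of the Sinkhorn algorithm using the sign of a scalar function. The idea of a safeguard that needs no function evaluation is taken from these two papers. Ascent alone, however, does not imply convergence of the parameters [15], and a safeguard that is sufficient need not be necessary. The recent global theorem of Wang [14] assumes a unique, nondegenerate, interior fixed point.

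We give a condition that is both necessary and sufficient. After fixing notation in Section 2, we write EM(η) in Section 3 as a multiplicative update and put a floor c under the multipliers. For 1 < η < 2, the critical floor c(η) is the root in (0,1) of

$$(c+\eta-1)\log c=\eta\,(c-1).$$

In Section 4 we show that, when c ≥ c(η), every run from a positive starting point converges. More precisely, the posteriors converge, and so does every conditional distribution whose expected count does not tend to zero. If the denominator of the update is also kept above an arbitrarily small constant, the entire parameter vector converges to a Karush–Kuhn–Tucker (KKT) point. The theorem of [2] follows as a corollary, with no assumption on the Hessian.

In Section 5 we show that no smaller floor will do. In our examples the parameters stay strictly positive, so the failure is not a matter of leaving the simplex. It occurs with probability close to one under the initialization used in the experiments of [2]. Section 6 lists some remaining questions.

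## 2 The framework

We fix a network structure over finitely many discrete variables and a data set $D=\{\mathbf y_1,\dots,\mathbf y_N\}$ of partial assignments. An *entry* $a=(i,j,k)$ indexes the parameter $\theta_a=P(X_i=x_i^k\mid \mathbf{Pa}_i=\mathbf{pa}_i^j)$. A *row* $R$ consists of the entries with a given $i,j$. The parameter space $\Theta$ is a product of simplices, one for each row.

### 2.1 Counts and posteriors

The normalized log-likelihood is $L(\theta)=\frac1N\sum_l\log P_\theta(\mathbf y_l)$. We regard $P_\theta(\mathbf y_l)$ as the polynomial obtained by summing over all completions $\mathbf x$ of $\mathbf y_l$, so the partial derivatives $\partial_aL$ are nonnegative. We collect the posteriors into one distribution, $q_\theta(l,\mathbf x)=P_\theta(\mathbf x\mid\mathbf y_l)/N$. The *expected counts* are

$$n_a=\frac1N\sum_lP_\theta(x_i^k,\mathbf{pa}_i^j\mid\mathbf y_l)=\theta_a\,\partial_aL,\qquad n_R=\sum_{a\in R}n_a .$$

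Each count is the probability of an event under $q_\theta$. For positive $\theta,\theta'\in\Theta$, the identity underlying EM [5] reads

$$L(\theta')-L(\theta)=\sum_a n_a(\theta)\log\frac{\theta'_a}{\theta_a}+d_{KL}(q_\theta\|q_{\theta'}).\tag{1}$$

As in the proximal view of EM [4], we will make use of the last term. It is at least $\|\sqrt{q_\theta}-\sqrt{q_{\theta'}}\|_2^2$.

A point of $\Theta$ is *stationary* if $n_a=n_R\theta_a$ for all $a\in R$ and all rows $R$. It is a *KKT point* if, in addition, $\partial_aL\le n_R$ for all $a\in R$.

### 2.2 Square-root coordinates

The substitution $\theta_a=u_a^2$ replaces $\Theta$ by a product of unit spheres, which has no boundary. The function $\ell(u)=L(\theta)$ is analytic wherever it is finite, and its gradient along the spheres is

$$g_a=2u_a(\partial_aL-n_R).\tag{2}$$

On the compact set $K=\{\ell\ge L_0\}$ we have $P_\theta(\mathbf y_l)\ge e^{NL_0}$, so the $\partial_aL$ are bounded there.

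We use the Łojasiewicz inequality [8] in the following form. For each value $L^\star$, there are $\gamma\in(0,1)$ and $C,\zeta>0$ such that

$$|L^\star-\ell(u)|^{1-\gamma}\le C\|g(u)\|\qquad\text{whenever }u\in K\text{ and }|L^\star-\ell(u)|\le\zeta.\tag{3}$$

This follows from the usual local form by covering the compact level set with finitely many neighborhoods. The use of (3) for iterative methods is standard [1]. It has been combined with reparameterizations of this kind in [3, 12].

## 3 A guarded update rule

The EM(η) update is $\theta'_a=\eta\,n_a/n_R+(1-\eta)\theta_a$. We call $n_a/n_R$ the *target* of the entry. For η > 1 the result can be negative, so any implementation needs some guard. Given $c\in[0,1)$ and $\varepsilon\in[0,1]$, let $\hat n_R=\max(n_R,\varepsilon)$, and define the rule EM(η, c, ε) by

$$e_a=\frac{\partial_aL-n_R}{\hat n_R},\qquad m_a=\max(c,\;1+\eta e_a),\qquad \theta'_a=\frac{\theta_am_a}{Z_R},\tag{4}$$

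where $Z_R=\sum_{a\in R}\theta_am_a$. If $n_R=0$ at a positive point, the parent configuration contradicts every data case. We then set $e_a=0$, and the row never changes.

When $n_R\ge\varepsilon$ and no multiplier is raised to $c$, we have $Z_R=1$ and (4) is exactly EM(η). The constant ε is optional. It amounts to choosing $\hat n_R$ as the estimate $\hat P$ in Equation (11) of [2].

Two facts will be used repeatedly: $e_a\ge-1$, and $\sum_{a\in R}\theta_ae_a=0$. For 0 < η < 2 they give $1\le Z_R\le3$. If $c>0$, positive parameters remain positive.

The behavior of (4) is governed by the function

$$\psi(m)=(m+\eta-1)\log m-\eta(m-1).$$

**Lemma 1:** For 1 < η < 2, the function ψ has exactly one zero $c(\eta)$ in $(0,1)$, and $c(\eta)<(\eta-1)^3$. Put $c(\eta)=0$ for 0 < η ≤ 1. In both cases, for $m>0$, we have $\psi(m)\ge0$ if and only if $m\ge c(\eta)$. Moreover, $\psi(m)\ge(2-\eta)(\sqrt m-1)^2$ for $m\ge1$.

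**Proof:** Write $s=\eta-1$. Then $\psi(1)=\psi'(1)=0$ and $\psi''(m)=(m-s)/m^2$. If $s\le0$, then ψ is convex and hence nonnegative. If $s>0$, it is strictly convex on $[s,\infty)$, and so is positive there except at 1. On $(0,s]$ it is concave, with $\psi(0+)=-\infty$ and $\psi(s)>0$, so it has one zero, where it changes sign.

For $m\ge1$ we have $\psi''(m)\ge(2-\eta)/(2m)$, while $(\sqrt m-1)^2$ has second derivative $\frac12m^{-3/2}$. Integrating twice gives the last claim.

Finally, for $0<s\le1$,

$$\frac{\psi(s^3)}{s+s^3}=3\log s+\frac{(1+s)(1-s^3)}{s+s^3}.$$

The right side vanishes at $s=1$ and has derivative $-(1-s)^4(1+s+s^2)/(s+s^3)^2$. Hence $\psi(s^3)>0$ for $s<1$. (This last step is Karamata's inequality for the logarithm.) ∎

For example, $c(1.5)\approx0.117$ and $c(1.8)\approx0.511$. The simple choice $c=(\eta-1)^3$ gives 0.125 and 0.512.

## 4 Convergence properties

Throughout this section, 0 < η < 2, 0 < c < 1 and $c\ge c(\eta)$. A *run* is a sequence $\theta^0,\theta^1,\dots$ produced by (4) from a positive $\theta^0$.

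The usual argument from (3) requires the gain in likelihood to dominate the squared length of the step. At the threshold our bound does not provide this, since an entry may fall by the factor $c(\eta)$ while contributing nothing to the bound. We show instead that the gain controls all *upward* movement. This is enough, because a bounded quantity cannot keep falling unless it also rises.

**Lemma 2:** If θ is positive and θ′ is given by (4), then

$$L(\theta')-L(\theta)\ \ge\ \|\sqrt{q_{\theta'}}-\sqrt{q_\theta}\|_2^2+\frac{2-\eta}{\eta}\sum_R\hat n_R\sum_{a\in R}\theta_a(\sqrt{m_a}-1)_+^2 .$$

**Proof:** We bound the contribution of one row to the sum in (1). By the definition of $e_a$,

$$n_a=\hat n_R\theta_a(1+e_a)-(\hat n_R-n_R)\theta_a .$$

Jensen's inequality gives $\sum_{a\in R}\theta_a\log(\theta'_a/\theta_a)\le0$. Using also $\log Z_R\le Z_R-1$, we get

$$\sum_{a\in R}n_a\log\frac{\theta'_a}{\theta_a}\ \ge\ \hat n_R\sum_{a\in R}\theta_a\big[(1+e_a)\log m_a-m_a+1\big].$$

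If $m_a=1+\eta e_a$, the bracket equals $\psi(m_a)/\eta$. Otherwise $m_a=c$ and $1+e_a<(c+\eta-1)/\eta$. Since $\log c<0$, the bracket then exceeds $\psi(c)/\eta$. Lemma 1 completes the proof. ∎

Thus the likelihood never decreases, and a run that starts in $K$ stays there. Below, $C$ denotes constants that do not depend on the run or on the time. For $a\in R$ let $v_a=\sqrt{\hat n_R}\,u_a\in[0,1]$, and put

$$A_t=\sqrt{L(\theta^{t+1})-L(\theta^t)},\qquad B_t=A_t+\|v^{t+1}-v^t\|_1 .$$

**Lemma 3:** Along any run in $K$ we have $\|g(u^t)\|\le CB_t$. Furthermore, if $S=\sum_{t=s}^{T-1}A_t$, then $\sum_{t=s}^{T-1}B_t\le C(S+\sqrt S)$.

**Proof:** The number $\sqrt{n_R}$ is the Euclidean norm of a subvector of $\sqrt{q_\theta}$. By Lemma 2 it changes by at most $A_t$ in step $t$, and so does $\sqrt{\hat n_R}$. Therefore

$$\Big|(v_a^{t+1}-v_a^t)-\sqrt{\hat n_R^t}\,(u_a^{t+1}-u_a^t)\Big|\le A_t.\tag{5}$$

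Also, $Z_R\ge1$ gives

$$u_a^{t+1}-u_a^t\le u_a^t(\sqrt{m_a}-1).\tag{6}$$

By (2), $g_a=2\hat n_Ru_ae_a$. Suppose first that $e_a\ge0$. Then $\eta^2e_a^2\le4m_a(\sqrt{m_a}-1)^2$ and $\hat n_Rm_a\le1+2\partial_aL\le C$. Hence

$$g_a^2\le C\,\hat n_R\theta_a(\sqrt{m_a}-1)^2\le CA_t^2 .$$

Suppose next that $-1\le e_a<0$. Then $1-\sqrt{m_a}\ge\frac12\min(\eta,1-c)\,|e_a|$. By (6) and (5),

$$|g_a|\le C\sqrt{\hat n_R^t}\,|u_a^{t+1}-u_a^t|\le CB_t .$$

This proves the first claim.

For the second, (5), (6) and Lemma 2 give $(v_a^{t+1}-v_a^t)_+\le CA_t$. So the upward steps of each $v_a$ between times $s$ and $T$ add up to at most $CS$. Over this period the sum $\sum_{b\in R}v_b^2=\hat n_R$ changes by at most $2S$, and none of its terms increases by more than $CS$. Hence no term decreases by more than $CS$, which gives $v_a^s-v_a^T\le\sqrt{CS}$. The total variation of $v_a$ equals twice the sum of its upward steps plus $v_a^s-v_a^T$. ∎

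**Lemma 4:** Fix $L^\star$ and put $\Delta_t=L^\star-L(\theta^t)$. There is a finite function ω, with $\omega(x)\to0$ as $x\to0$, such that for any run in $K$ and any $s<T$ with $\zeta\ge\Delta_s\ge\Delta_T\ge0$,

$$\sum_{t=s}^{T-1}B_t\le\omega(\Delta_s).$$

**Proof:** Consider a step with $A_t>0$. By concavity, (3) and Lemma 3,

$$\Delta_t^\gamma-\Delta_{t+1}^\gamma\ \ge\ \gamma\Delta_t^{\gamma-1}A_t^2\ \ge\ \frac{A_t^2}{CB_t}.$$

Summing over these steps and applying the Cauchy–Schwarz inequality, we obtain

$$S^2\le\Big(\sum_t\frac{A_t^2}{B_t}\Big)\Big(\sum_tB_t\Big)\le C\Delta_s^\gamma\,(S+\sqrt S).$$

Treating $S\ge1$ and $S<1$ separately gives $S\le C(\Delta_s^\gamma+\Delta_s^{2\gamma/3})$. The claim now follows from Lemma 3. ∎

We say that a run *settles* if the posteriors $q_{\theta^t}$ converge, and every row whose limiting count is positive converges as well. We can now state the global guarantee.

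**Theorem 1:** Let 0 < η < 2, 0 < c < 1, $c\ge c(\eta)$ and 0 ≤ ε ≤ 1. For every network, data set and positive starting point, the run of EM(η, c, ε) has the following properties.

1. The likelihood never decreases, the run settles, and every accumulation point is stationary.
2. If ε > 0, or if every row has a positive limiting count, the entire vector $\theta^t$ converges.
3. Whenever $\theta^t$ converges, its limit is a KKT point.

**Proof:** Take $L_0=L(\theta^0)$ and $L^\star=\lim L(\theta^t)$. Lemma 4 gives $\sum_tB_t<\infty$. Thus $v^t$ converges, and by Lemma 2 so does $q_{\theta^t}$. Since $\theta_a=v_a^2/\hat n_R$, every row with $\lim\hat n_R>0$ converges. By Lemma 3, $g(u^t)\to0$, which gives stationarity. This proves the first two parts.

Suppose that $\theta^t\to\theta^\star$, and that $\partial_aL>n_R$ at $\theta^\star$ for some $a\in R$. If $\hat n_R(\theta^\star)>0$, then $m_a$ tends to a limit greater than 1, while stationarity gives $Z_R\to1$. If $\hat n_R(\theta^\star)=0$, then $m_a\to\infty$, while $Z_R\le3$. In both cases the positive numbers $\theta_a^t$ eventually grow geometrically, which is impossible. ∎

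The theorem also applies to the original rule. A positive run of EM(η) in which no entry falls below $c(\eta)$ times its previous value is a run of EM(η, c(η), 0).

**Corollary 1:** Let 1 < η < 2. A positive run of the unmodified EM(η) either settles, or has infinitely many steps with $\theta_a^{t+1}<c(\eta)\,\theta_a^t$ for some $a$.

We next recover the local theorem of [2], and extend it to arbitrary maxima.

**Corollary 2:** Under the hypotheses of Theorem 1, let ε > 0 and let $\theta^\star$ be any local maximum of $L$. Every run that starts sufficiently close to $\theta^\star$ converges to a local maximum with the same likelihood. If $\theta^\star$ is interior, this also holds for the unmodified EM(η).

**Proof:** Put $L^\star=L(\theta^\star)$ and $L_0=L^\star-1$. Choose an open ball $U\subset K$ around $u^\star$ on which $0\le L^\star-\ell\le\zeta$. The update is continuous and fixes $u^\star$, so it maps a smaller closed ball $U'$ into $U$.

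If $u^0,\dots,u^{T-1}\in U'$, then $u^T\in U$, and Lemma 4 and (5) give $\|u^T-u^0\|\le C\omega(\Delta_0)/\sqrt\varepsilon$. By induction, a run that starts close enough to $u^\star$ never leaves $U'$. Its limit has $g=0$, so it has likelihood $L^\star$ by (3). It is therefore a local maximum.

At an interior maximum all the $e_a$ vanish. If we choose ε below every nonzero $n_R(\theta^\star)$, then (4) agrees with EM(η) on a neighborhood, and we take $U$ inside it. ∎

The last observation also shows that the guards do not affect the rate at an interior limit whose nonzero counts exceed ε. They are eventually inactive, so the acceleration analyzed in [2] is retained.

From a distant start we cannot promise a local maximum, since an interior saddle point is itself a fixed point. However, limits with a direction of positive curvature are exceptional. The argument follows [7], and the device of excluding special step sizes appears in [9].

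**Theorem 2:** Fix the network, the data, $c\in(0,1)$ and ε > 0. For all but finitely many η ∈ (0,2) with $c(\eta)\le c$, almost every starting point leads to a KKT point $\theta^\star$ at which the Hessian of $L$, along the smallest face of Θ containing $\theta^\star$, is negative semidefinite.

**Proof:** Let Φ denote the map (4). On the interior of Θ it agrees at each point with one of finitely many maps that are rational in $(\theta,\eta)$, according to which guards are active. At η = 0, each of these maps multiplies every entry by 1 or $c$ and normalizes, which is a diffeomorphism. So, for all but finitely many η, none of their Jacobian determinants vanishes identically in θ. For such η, each map is a local diffeomorphism outside a null set, and preimages of null sets under Φ are null.

Let $\theta^\star$ be a KKT point at which the Hessian $H$ along the face has a positive eigenvalue. Near $\theta^\star$, each $\theta_a(m_a-1)$ is a Lipschitz function times an analytic function that vanishes at $\theta^\star$. The analytic factor is $\partial_aL-n_R$ if $\theta^\star_a>0$, and $\theta_a$ otherwise. Consequently

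$$\Phi(\theta)=\theta^\star+J(\theta-\theta^\star)+w(\theta),$$

where $J$ is linear and the Lipschitz constant of $w$ tends to zero on shrinking balls.

Along the face, near $\theta^\star$, we have $\Phi(\theta)=\theta+\eta G\nabla L$, where $G$ has blocks $(\operatorname{diag}\theta_R-\theta_R\theta_R^T)/\hat n_R$. This matrix is positive definite on the tangent space of the face. So $J$ restricts there to $I+\eta GH$, which has an eigenvalue greater than 1.

Split the tangent space of Θ into $J$-invariant subspaces $E^+\oplus E^-$, where $E^+$ corresponds to the eigenvalues of modulus greater than 1. Choose norms and numbers $\mu_+>\mu_->1$ such that $J$ expands $E^+$ by at least $\mu_+$ and has norm at most $\mu_-$ on $E^-$. Consider two orbits that remain in a sufficiently small closed ball around $\theta^\star$. If the $E^+$ component of their difference exceeds the $E^-$ component in norm, then it continues to do so and grows geometrically. This is impossible. Hence the closed set of points whose orbits remain in the ball meets each translate of $E^+$ at most once, and it is null by Fubini's theorem.

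The interiors of countably many such balls cover all such points $\theta^\star$. A run converging to one of them eventually enters one of these null sets, so its starting point lies in a null set. Theorem 1 completes the proof. ∎

## 5 Divergence results

We now fix 1 < η < 2 and $0\le c<c(\eta)$. The case $c=\varepsilon=0$ is the unmodified rule. We describe data sets by rational weights, which become multiplicities after clearing denominators. All variables are binary, and we identify a row with the probability that it gives to the value 1.

Let $Q(z,x)=z\log x+(1-z)\log(1-x)$. Suppose that a parameter α has target $z$, so that EM(η) moves it to $\nu=\eta z-(\eta-1)\alpha$. Direct substitution gives

$$\eta\,[Q(z,\nu)-Q(z,\alpha)]=\alpha\,\psi\Big(\frac\nu\alpha\Big)+(1-\alpha)\,\psi\Big(\frac{1-\nu}{1-\alpha}\Big).$$

Fix the ratio $\nu/\alpha$ in $(c,c(\eta))$ and let α tend to zero. The first term is a negative multiple of α, and the second is $O(\alpha^2)$. By continuity, we can choose rational α and $z$ with

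$$c\alpha<\nu<z<\alpha<\min(\tfrac12,1-c),\qquad Q(z,\nu)<Q(z,\alpha).\tag{7}$$

The floor permits the step from α to ν, yet this step worsens the fit to the data that caused it. Both of our constructions repeat it indefinitely.

### 5.1 Random starting points

The experiments in [2] start from random parameters, perform one standard EM iteration, and then switch to EM(η). We use the same protocol, with independent uniform parameters.

**Theorem 3:** Let 1 < η < 2, $0\le c<c(\eta)$ and δ > 0. There are a two-layer binary network, a data set and $\varepsilon_0>0$ with the following property. For $0\le\varepsilon\le\varepsilon_0$, with probability at least $1-\delta$ under the above protocol, EM(η, c, ε) stays in a compact subset of the interior of Θ and eventually coincides with EM(η), but neither its parameters nor its posteriors converge.

**Proof:** If EM(η) would move a parameter from $x$ to $p$, then with the floor it moves to

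$$\varphi(x,p)=\frac{\max(cx,p)}{\max(cx,p)+\max(c(1-x),1-p)}.$$

The denominator is at least 1, so φ is Lipschitz on bounded sets. By (7), $\varphi(x,\alpha)$ equals α if $cx\le\alpha$, and lies in $(\alpha,cx)$ otherwise. For ξ uniform on $[0,1]$, define

$$X^1(\xi)=\alpha/\eta+(1-1/\eta)\xi,\qquad X^{t+1}=\varphi(X^t,\alpha).$$

These variables are bounded away from 0 and 1. There is a first time $t_0$ with $X^{t_0}\equiv\alpha$, and $\mathbb EX^t>\alpha$ for $1\le t<t_0$. The function $Q(z,\cdot)$ is concave, and it decreases on $[z,1)$. By Jensen's inequality and (7), a rational $b$ slightly greater than α therefore satisfies

$$\max\Big\{Q(z,\nu),\ \max_{1\le t<t_0}\mathbb E\,Q(z,X^t)\Big\}<Q(z,b)<Q(z,\alpha).\tag{8}$$

*The network and data.* Write $z=r_0/r$ with integers $r_0,r$, and choose $k\ge2$ with $r2^{-k}<\delta$. The network has $k$ roots and $d$ leaves, and every root is a parent of every leaf. We call the all-ones root configuration *special*. We will choose a small rational τ, and then a large multiple $d$ of $r$. Constants in $O(\tau)$ do not depend on $d$. Let $s\in(0,1)$ be rational, with $|s-1/\eta|\le\tau$. There are three kinds of cases.

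1. Each non-special root configuration is observed with weight 1. The leaves are all 1 in a fraction $b$ of these cases, and all 0 in the rest.
2. The special configuration is observed with weight $\tau^2$. The leaves are all 1, all 0, or all missing, in fractions $s\alpha$, $s(1-\alpha)$ and $1-s$.
3. For each $j=1,\dots,r$ there is a case of weight $\tau/r$ with the roots missing. In it, leaf $i$ equals 1 if $(i+j)\bmod r<r_0$, and 0 otherwise.

Every row has count at least $\varepsilon_0=\tau^2/2^{k+1}$, so ε plays no role.

The target of each non-special leaf row is always $b+O(\tau)$. The target of each root is always $\pi+O(\tau)$, where $\pi=(2^{k-1}-1)/(2^k-1)$. The initial EM step sets these parameters to their targets. Since $\eta-1<1$, they stay within $O(\tau)$ of $b$ and π from then on, and the floor never acts on them.

It remains to follow the parameters $x_1,\dots,x_d$ of the special leaf rows. Call an iterate *closed* if the special configuration has posterior probability at most $\tau^2$ in every case of the third kind. Call it *open* if these probabilities are all at least $1-\tau$. Computing the counts, we find that the target of $x_i$ is

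$$\alpha/\eta+(1-1/\eta)x_i+O(\tau)\ \text{ when closed},\qquad z+O(\tau)\ \text{ when open}.\tag{9}$$

In particular, from a closed iterate EM(η) proposes $\alpha+O(\tau)$, whatever the value of $x_i$.

*The initial phase.* Fix a case of the third kind. At time 0, the log-probabilities of its leaves under the $2^k$ root configurations are independent. Each is a sum of $d$ independent copies of $\log\xi$, whereas the law of the root parameters does not depend on $d$. By the central limit theorem and symmetry, the probability that the special posterior exceeds $\tau^2$ tends to $2^{-k}$. So $\theta^0$ is closed with probability at least $1-r2^{-k}-o(1)$.

If $\theta^0,\dots,\theta^{t-1}$ are closed and $1\le t\le t_0$, then (9) gives $x_i^t=X^t(x_i^0)+O(\tau)$ for all $i$. Each case of the third kind has exactly $zd$ ones. By the law of large numbers, with probability tending to one, the log-probability of its leaves under the special configuration is

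$$d\,\big[\mathbb E\,Q(z,X^t)+O(\tau)+o(1)\big].$$

Under any other configuration it is $d\,[Q(z,b)+O(\tau)]$. By (8), $\theta^t$ is closed if $t<t_0$. Thus, with probability at least $1-\delta$, we have $x_i^{t_0}=\alpha+O(\tau)$ for all $i$.

*The oscillation.* Fix ρ > 0, independently of τ and $d$, small compared with the gaps in (7) and (8). If all $x_i$ are within ρ of α, then (8) shows that the iterate is open for large $d$. By (9), the proposed values are within $(\eta-1)\rho+O(\tau)\le\rho$ of ν. If all $x_i$ are within ρ of ν, the iterate is closed, and the proposed values are within $O(\tau)\le\rho$ of α. By (7), the floor is inactive in both steps. The run therefore alternates forever between open iterates near α and closed iterates near ν. ∎

### 5.2 Arbitrary values of ε

The example above uses a row whose count is small and fluctuates, so a fixed positive ε might appear to be a remedy. To rule this out, we make the roots oscillate, since their counts always equal 1. The step (7) will be followed by a slow return in two dimensions. For $\mathbf z,\mathbf x\in(0,1)^2$, write $Q(\mathbf z,\mathbf x)=Q(z_1,x_1)+Q(z_2,x_2)$.

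**Lemma 5:** There are points $\mathbf x^1,\dots,\mathbf x^p\in(0,1)^2$, indexed cyclically, and numbers $\beta_1,\dots,\beta_p$ with the following properties. We have $\mathbf x^1=(\nu,\frac12)$ and $\mathbf x^p=(\alpha,\frac12)$. All ratios $x_i^{t+1}/x_i^t$ and $(1-x_i^{t+1})/(1-x_i^t)$ exceed $c$. Finally, with $\mathbf z^t=\mathbf x^t+(\mathbf x^{t+1}-\mathbf x^t)/\eta$,

$$\beta_s+Q(\mathbf z^s,\mathbf x^t)<\beta_t+Q(\mathbf z^t,\mathbf x^t)\qquad\text{for all }s\ne t.\tag{10}$$

**Proof:** Note that $\mathbf z^p=(z,\frac12)$. Starting from $(\nu,\frac12)$, go up until the second coordinate is close to 1, then right past α, down to height $\frac12$, and left to $(\alpha,\frac12)$. By (7), $Q(\mathbf z^p,\cdot)$ stays strictly below its final value along this path, and it has nonzero slope at the end.

Round the corners to obtain a smooth embedded arc $\Gamma:[0,\Lambda]\to(0,1)^2$, parameterized so that $\sum_i(\Gamma_i')^2/(\Gamma_i(1-\Gamma_i))=1$. For some κ > 0 we then have

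$$Q(\mathbf z^p,\Gamma(y))-Q(\mathbf z^p,\Gamma(\Lambda))\le-\kappa(\Lambda-y).\tag{11}$$

Put $\sigma=\Lambda/(p-1)$ and $\mathbf x^t=\Gamma((t-1)\sigma)$. The condition on the ratios holds for large $p$.

For $s\ne t$ in $\{1,\dots,p\}$, let $\Delta=(t-s)\sigma$ and $W=Q(\mathbf z^s,\mathbf x^t)-Q(\mathbf z^s,\mathbf x^s)$. If $s<p$, then

$$W=-d_{KL}(\mathbf x^s\|\mathbf x^t)+\frac1\eta(\mathbf x^{s+1}-\mathbf x^s)\cdot(\operatorname{logit}\mathbf x^t-\operatorname{logit}\mathbf x^s),$$

where the divergence is between product distributions. By Pinsker's inequality, and because the arc is embedded, the divergence is at least $\kappa'\Delta^2$ for some $\kappa'>0$. By Taylor's theorem and $|\Delta|\ge\sigma$, the second term is $\sigma\Delta/\eta+O(\sigma\Delta^2)$. Hence $W<\sigma\Delta/\eta$ for small σ.

If $s=p$, then (11) gives $W\le-\kappa|\Delta|$, and the same inequality holds for small σ. This is (10) with $\beta_t=t\sigma^2/\eta-Q(\mathbf z^t,\mathbf x^t)$. ∎

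**Theorem 4:** Let 1 < η < 2 and $0\le c<c(\eta)$. There are a two-layer binary network, a data set and a nonempty open set of starting points from which, for every ε ∈ [0,1], the run of EM(η, c, ε) stays positive, never uses the floor, and does not settle.

**Proof:** Take $2d$ roots $H_{i,j}$, with $i\in\{1,2\}$ and $j\in\mathbb Z_d$. Take $dM$ leaves $Y_{l,m}$, with $l\in\mathbb Z_d$ and $1\le m\le M$. Every root is a parent of every leaf. Let $\mathbf h^{l,t}$ be the root configuration in which $H_{i,j}=1$ exactly when $(j-l)\bmod d<\lfloor dz_i^t\rfloor$. The $\mathbf z^t$ are distinct by (10), so for large $d$ the configurations $\mathbf h^{l,1},\dots,\mathbf h^{l,p}$ are distinct.

Shift the $\beta_t$ by a common constant so that all are at most $-2$. Choose rationals $f_l(\mathbf h)\in(0,\frac12)$ such that $f_l(\mathbf h^{l,t})$ is within a factor 2 of $e^{d\beta_t}$, and $f_l$ takes a tiny common value $f_0$ on all other configurations.

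A fraction δ of the data is complete. In this part the roots are uniform, and the leaves are conditionally independent with $P(Y_{l,m}=1\mid\mathbf h)=f_l(\mathbf h)$. The rest is divided equally among the $dM$ cases that observe only $Y_{l,m}=1$.

Let $U_t$ be the box in which the parameter of each $H_{i,j}$ is within ρ of $x_i^t$, and each leaf parameter is within ρ′ of $f_l(\mathbf h)$. We choose $\rho,\delta,d,f_0,\rho',M$ in this order, so that the update maps $U_t$ into $U_{t+1}$. We take ρ and ρ′ small enough that the boxes are interior, that $U_1$ and $U_p$ are disjoint, and that every step from $U_t$ to $U_{t+1}$ has all its ratios above $c$. It then suffices to examine the update without the floor.

*Roots.* On $U_t$ we have

$$\log P_\theta(\mathbf h^{l,s},Y_{l,m}=1)=d\,\big[\beta_s+Q(\mathbf z^s,\mathbf x^t)+O(\rho)\big]+O(1).$$

Choose ρ so that the errors $O(\rho)$ preserve (10), and a rational $\delta\le(2-\eta)\rho/(3\eta)$. For large $d\ge1/\delta$ and small $f_0,\rho'$, the posterior given $Y_{l,m}=1$ puts mass at least $1-\delta$ on $\mathbf h^{l,t}$. Averaging over $l$, the target of $H_{i,j}$ is within $3\delta$ of $z_i^t$. Since $\hat n_R=1$, the new parameter is within $3\eta\delta+(\eta-1)\rho\le\rho$ of $x_i^{t+1}$.

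*Leaves.* Consider a leaf row with parameter $y$ and reference value $f=f_l(\mathbf h)$. Cases in which this leaf is missing contribute nothing to $n_a-n_Ry$. Hence

$$n_a-n_Ry=\delta4^{-d}(f-y+\chi),\qquad 0\le\chi\le4^d/(\delta M).$$

Put $\lambda=\eta\delta4^{-d}/\hat n_R$, which lies in $(0,\eta]$. Then $y'-f=(1-\lambda)(y-f)+\lambda\chi$. For large $M$ we have $\chi\le\rho'(2-\eta)/\eta$, and so $|y'-f|\le\rho'$.

Every run starting in $U_1$ therefore visits both $U_1$ and $U_p$ infinitely often, and its root parameters do not converge. ∎

Theorems 1 and 4 together give the exact condition.

**Theorem 5:** Let 0 < η < 2, 0 < c < 1 and 0 ≤ ε ≤ 1. The rule EM(η, c, ε) settles for every network, data set and positive starting point if and only if $c\ge c(\eta)$. For ε > 0, the same condition is necessary and sufficient for all these runs to converge to KKT points.

The necessity does not depend on the particular form of our floor. Let $c<c(\eta)$, and consider any safeguard that leaves an EM(η) step unchanged whenever every entry keeps more than a fraction $c$ of its value. It never acts on the runs of Theorem 4 with ε = 0, and so it fails on them too.

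## 6 Conclusion and future work

We have extended the local theorem of [2] to a global one over the full range 0 < η < 2, with no assumption on identifiability or on the location of the limit. The price is one comparison per parameter and one normalization per row. For η > 1 some guard is unavoidable, and $c(\eta)$ is the lowest floor that works. For the rate η = 1.8 recommended in [2], it suffices to keep every multiplier at or above 0.512.

Several questions remain. When ε = 0, our results make no claim about rows whose counts tend to zero. Theorem 2 gives second-order necessary conditions, which do not exclude degenerate saddle points. Our counterexamples use nodes with several parents, and a lower floor may suffice for trees or naive Bayes models. Finally, the analysis is a worst-case one, and we have not measured how often the floor acts on real data.
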